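# Learning the Whole Pareto Front in Online Convex Optimization with a Near-Optimal Number of Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many models are needed to learn an entire Pareto front online. An adversary chooses $m\ge2$ bounded, convex, Lipschitz objectives in each of $T$ rounds. The learner keeps $k$ models, evaluates losses and gradients only at these models, and serves every preference vector with a mixture of them. We give a deterministic algorithm with regret $O(Tk^{-2/(m-1)}+\sqrt T\log T)$ for all preferences simultaneously, and also in hypervolume, with constants polynomial in $m$. For fixed $m$, we prove a lower bound of $\Omega(Tk^{-2/(m-1)}+\sqrt T)$ on high-dimensional Euclidean balls. Its first term persists even if the losses are known in advance. In contrast, gradient learners trained separately on $k$ weights fixed in advance incur $\Omega(Tk^{-1/(m-1)})$ in the worst case. Up to logarithms, adaptive weights therefore reduce the number of models needed for $\sqrt T$ regret from $T^{(m-1)/2}$ to the optimal $T^{(m-1)/4}$.

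## 1 INTRODUCTION

A learning system with conflicting objectives often has to offer many trade-offs at once. An advertising platform, for example, serves clients who value clicks and conversions differently. It cannot train a model for each client, so it trains a few models and combines them (Dimitriadis et al., 2023; Ramé et al., 2023). The number of trained models is then the main cost.

For a fixed convex problem this cost is well understood. Mixtures of $k$ well-chosen solutions approximate the Pareto front to accuracy $k^{-2/(m-1)}$, and this order is optimal (Dudley, 1974; Bronshtein and Ivanov, 1975). Adaptive methods attain it by repeatedly solving a scalarized problem where the approximation is worst (Rote, 1992; Kamenev, 1992). Hypervolume guarantees are also known for fixed objectives (Zhang and Golovin, 2020).

Much less is known in the adversarial online setting. The paper *Multi-Objective Online Learning* (Anonymous, 2022) introduced Multi-Objective Online Convex Optimization (MO-OCO). It bounded the dynamic regret of Online Mirror Multiple Descent, an algorithm with adaptive gradient weights, and named static regret and a hypervolume framework as directions for future work. Its later version (Jiang et al., 2023) proves an $O(\sqrt T)$ static bound.

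These guarantees place the learner near *some* point of the front. They are also attained by mirror descent with any one fixed weight. A single decision sequence cannot in general reach a prescribed point of the hindsight front (Mannor et al., 2009; 2014). Two questions thus remain. What does it cost to learn the whole front online? And do adaptive weights lower that cost?

In this paper, we answer both questions. We first extend MO-OCO to learners that keep $k$ models and mix them according to the preference. We define a front regret and a hypervolume regret. For continuous mixtures, small front regret implies that every fixed decision is matched in all objectives by one of the served preferences.

We then develop Online Mirror Front Descent (OMFD). Offline refinement does not transfer directly, for two reasons. A newly added model cannot undo past losses, so errors accumulate over successive refinements. Moreover, later losses can erase the curvature that prompted a refinement, so the final front does not bound the number of refinements.

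OMFD instead measures the curvature of the cost of the best *switching path* through its own models. This curvature never decreases by more than two switching penalties. Consequently, all models ever created can be counted with a single convex function. A volume argument shows that each preference passes through only logarithmically many phases, whose approximation errors are summable.

We finally prove lower bounds. For fixed $m$, the worst-case front regret is as follows, omitting a factor $\log T$ on the $\sqrt T$ term.

| Weights of the $k$ models | Regret | Models for $\tilde O(\sqrt T)$ regret |
|---|---|---|
| Fixed in advance, trained separately | $Tk^{-1/(m-1)}+\sqrt T$ | $\tilde\Theta(T^{(m-1)/2})$ |
| Adaptive (OMFD, optimal) | $Tk^{-2/(m-1)}+\sqrt T$ | $\tilde\Theta(T^{(m-1)/4})$ |

In summary, down to accuracy about $T^{-1/2}\log T$, an adversarial convex front can be learned with the same order of models as is needed in the worst case to approximate a known one.

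## 2 PRELIMINARIES

This section collects the background and the cited results that we use.

### 2.1 ONLINE CONVEX OPTIMIZATION

Let $\mathcal X\subset\mathbb R^n$ be convex and compact, with diameter at most $D$ in a norm $\|\cdot\|$. **Online Mirror Descent (OMD)** with regularizer $\psi$ and step size $\eta$ updates
$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle\nabla f_t(x_t),x\rangle+B_\psi(x,x_t),$$
where $B_\psi$ is the Bregman divergence and $\nabla$ denotes a subgradient.

**Assumption 1 (Bregman divergence).** The function $\psi$ is differentiable and 1-strongly convex, and $B_\psi(x,z)-B_\psi(y,z)\le\gamma\|x-y\|$ for all $x,y,z\in\mathcal X$.

Suppose the losses are convex and their subgradients have dual norm at most $G$. On every interval $[a,b]$ during which OMD runs, and for all $u_a,\dots,u_b\in\mathcal X$, the standard analysis gives
$$\sum_{t=a}^b\big(f_t(x_t)-f_t(u_t)\big)\le\frac\gamma\eta\Big(D+\sum_{t=a}^{b-1}\|u_t-u_{t+1}\|\Big)+\frac{\eta G^2}2(b-a+1).\tag{1}$$
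See, for example, Lemma 4 of Anonymous (2022).

### 2.2 MULTI-OBJECTIVE OPTIMIZATION

A preference is a vector $\lambda$ in the probability simplex $\Delta_m$. Inequalities between vectors are coordinatewise. The **hypervolume** $\mathrm{HV}(Y)$ of a set $Y\subset[0,1]^m$ is the volume of the set of $z\in[0,1]^m$ such that $z\ge y$ for some $y$ in the closure of $Y$ (Zitzler and Thiele, 1999).

### 2.3 CONVEX GEOMETRY

Throughout, $d=m-1$ and $H=\{v\in\mathbb R^m:\sum_iv^i=0\}$. We write $\mathbb B$ for the Euclidean unit ball of $H$, and $\operatorname{vol}$ for volume in $H$. An origin-symmetric convex body $K\subset H$ defines a norm $\|\cdot\|_K$, which is the support function of its polar body $K^\circ$. We use three classical facts.

* **(F1)** $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\ge d^{-d/2}\operatorname{vol}(\mathbb B)^2$. This follows from John's ellipsoid theorem (Schneider, 2014).
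* **(F2)** A convex body $A\subset H$ with centroid $c$ satisfies $c-A\subset d(A-c)$, and hence $A-A\subset m(A-c)$ (Schneider, 2014).
* **(F3)** Let $h$ be closed and convex, let $w$ be interior to its domain, and let $\tau>0$. The set
$$\partial_\tau h(w)=\{p:\ h(w+v)\ge h(w)+\langle p,v\rangle-\tau\ \text{ for all }v\}$$
is compact and convex. Its support function is $v\mapsto\inf_{s>0}(h(w+sv)-h(w)+\tau)/s$ (Hiriart-Urruty and Lemaréchal, 1993, Chapter XI).

## 3 ONLINE PARETO FRONT LEARNING

In this section, we formulate the problem and relate its two regrets.

At round $t$, a **$k$-model learner** chooses at most $k$ models in $\mathcal X$. It also chooses a map $\lambda\mapsto x_t(\lambda)$ from $\Delta_m$ to their convex hull. The adversary, who may see these choices, replies with $F_t=(f_t^1,\dots,f_t^m)$. At each model, the learner observes the value of $F_t$ and one subgradient of a scalarization of its choice.

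**Assumption 2 (Losses).** Each $f_t^i:\mathcal X\to[0,1]$ is convex and $G$-Lipschitz. The observed subgradients have dual norm at most $G$.

Let $L(\lambda)=\sum_tF_t(x_t(\lambda))$ be the cumulative loss vector of preference $\lambda$, and let $\bar F=\frac1T\sum_tF_t$. The **front regret** and the **hypervolume regret** are
$$R_{\rm F}(T)=\sup_{\lambda\in\Delta_m}\sup_{u\in\mathcal X}\lambda^\top\big(L(\lambda)-T\bar F(u)\big),$$
$$R_{\rm HV}(T)=T\Big(\mathrm{HV}\big(\bar F(\mathcal X)\big)-\mathrm{HV}\big(\{L(\lambda)/T:\lambda\in\Delta_m\}\big)\Big).$$
The max-min regret of MO-OCO takes an infimum over weights, whereas $R_{\rm F}$ takes a supremum. Although $R_{\rm F}$ is defined by linear scalarizations, it controls Pareto dominance, including on flat parts of the front.

**Proposition 1.** *Suppose every map $x_t(\cdot)$ is continuous. Let $V\in\mathbb R^m$ and $r\ge0$ satisfy $\lambda^\top(L(\lambda)-V)\le r$ for all $\lambda\in\Delta_m$. Then $L(\lambda)\le V+r\mathbf 1$ for some $\lambda\in\Delta_m$. Consequently, $R_{\rm HV}(T)\le m\max\{R_{\rm F}(T),0\}$.*

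**Remark.** The first claim is a form of the Gale–Nikaido–Debreu lemma. The preference that it provides depends on the whole loss sequence, so it does not conflict with the impossibility results for a single decision sequence.

## 4 ONLINE MIRROR FRONT DESCENT

We now describe the algorithm and state its guarantees. All proofs are in Appendix A.

### 4.1 THE ALGORITHM

The algorithm takes an accuracy $\epsilon$ with $4/\sqrt T\le\epsilon\le1/(4m)$. Set
$$\tau=\epsilon T,\qquad\beta=\sqrt T,\qquad\alpha=\frac{3m\ln T}{\sqrt T},\qquad\Lambda_\epsilon=\{\lambda\in\Delta_m:\min_i\lambda^i\ge\epsilon\}.$$
Note that $\beta\le\tau/4$ and $T\ge256m^2$.

OMFD keeps growing sets of weights $S_1\subset S_2\subset\cdots$. Each $w\in S_t$ has a model $x_t^w$, trained by OMD on $w^\top F_t$. Write $\ell_t(w)=F_t(x_t^w)$. The main design question is where to add weights.

**The path cost.** A path over a time interval $J$ is a sequence $(w_t)_{t\in J}$ with $w_t\in S_t$. A switch is a pair of consecutive entries that differ. Define
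$$W_J(\lambda)=\min_{\text{paths over }J}\Big\{\sum_{t\in J}\lambda^\top\ell_t(w_t)+\beta\cdot\#\text{switches}\Big\},$$
with $W_\emptyset=0$, and write $W_t=W_{[1,t]}$. Each $W_J$ is concave and can be evaluated from the observed losses by dynamic programming. Put
$$h_t(\lambda)=-W_t(\lambda)+\frac T2\|\lambda\|_2^2-\tau\sum_{i=1}^m\ln\lambda^i.$$
This is a closed convex function on the affine hull of $\Delta_m$, equal to $+\infty$ unless all $\lambda^i>0$.

**The local norm.** For $\lambda\in\Lambda_\epsilon$ and $v\in H$, let
$$\Gamma_t(\lambda,v)=h_t(\lambda+v)+h_t(\lambda-v)-2h_t(\lambda),$$
$$M_t(\lambda)=\{v\in H:\ \Gamma_s(\lambda,v)\le\tau\text{ for all }0\le s\le t\}.$$
The set $M_t(\lambda)$ contains the displacements along which every $h_s$ so far has been nearly affine. It is a symmetric convex body (see Lemma 2), and it shrinks with $t$. Denote its norm by $\|\cdot\|_{t,\lambda}$. Its relative volume and its resolution are
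$$\nu_t(\lambda)=\frac{\operatorname{vol}M_t(\lambda)}{\operatorname{vol}(\sqrt\epsilon\,\mathbb B)},\qquad\rho_t(\lambda)=\frac{\nu_t(\lambda)^{1/(2d)}}{15d}.$$

---

**Algorithm 1** Online Mirror Front Descent (OMFD)

**Input:** horizon $T$, accuracy $\epsilon$, step size $\eta$. **Initialize:** $S_0=\emptyset$.

**For** $t=1,\dots,T$:

1. Set $S_t=S_{t-1}$. While some $\lambda\in\Lambda_\epsilon$ satisfies $\|w-\lambda\|_{t-1,\lambda}>\rho_{t-1}(\lambda)$ for all $w\in S_t$, add one such $\lambda$ to $S_t$ and start its model anywhere in $\mathcal X$.
2. If $t=1$, let $p_1(\cdot|\lambda)$ be uniform on $S_1$. Otherwise let
$$p_t(w|\lambda)=\Big(1-\frac1T\Big)q_{t-1}(w|\lambda)+\frac1{T|S_t|},$$
where $q_{t-1}(w|\lambda)=0$ for new weights.
3. Serve each $\lambda\in\Delta_m$ with $x_t(\lambda)=\sum_{w\in S_t}p_t(w|\lambda)\,x_t^w$.
4. For each $w\in S_t$, observe $\ell_t(w)$ and take one OMD step on $w^\top F_t$.
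5. Let $q_t(w|\lambda)\propto p_t(w|\lambda)\exp(-\alpha\lambda^\top\ell_t(w))$, normalized over $S_t$.

---

The models do not depend on which preferences are requested. The mixture for any preference can be computed on demand from the stored loss values, and it is continuous in $\lambda$. Our theorems count models and gradient evaluations. They treat the bookkeeping in Step 1, which needs no further access to the losses, as exact.

Steps 2 and 5 are Fixed Share (Herbster and Warmuth, 1998) with a growing set of experts (Mourtada and Maillard, 2017). For a single $s$, the set $\{v:\Gamma_s(\lambda,v)\le\tau\}$ is a projected Macbeath region of the epigraph of $h_s$. Nets built from such regions are used for a fixed convex body by Abdelkader and Mount (2018). The idea of counting small regions through their large polars is due to Arya et al. (2022). The path cost is what allows these tools to be used online.

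### 4.2 ANALYSIS

The first lemma shows that the path cost is nearly additive, so that its curvature persists.

**Lemma 1.** *For $0\le s\le t\le T$,*
$$W_s+W_{[s+1,t]}\le W_t\le W_s+W_{[s+1,t]}+\beta\qquad\text{and}\qquad\Gamma_s\le\Gamma_t+2\beta.$$

The second lemma gives the basic properties of the regions. Part (b) is a version of the usual stability of Macbeath regions.

**Lemma 2.** *Let $\lambda\in\Lambda_\epsilon$ and $0\le t\le T$.*

*(a) We have $\frac\epsilon{8\sqrt m}\mathbb B\subset M_t(\lambda)\subset\sqrt\epsilon\,\mathbb B$ and $T^{-d/2}\le\nu_t(\lambda)\le1$. Every $v\in M_t(\lambda)$ satisfies $|v^i|<\lambda^i$ for all $i$.*

*(b) If $\mu\in\Lambda_\epsilon$ and $\|\mu-\lambda\|_{t,\lambda}\le1/5$, then $M_t(\mu)\subset2M_t(\lambda)$.*

*(c) Let $\phi$ be a finitely supported distribution with mean $\lambda$, and suppose that $\|w-\lambda\|_{t,\lambda}\le\theta\le1$ on its support. Then $\sum_w\phi(w)h_t(w)-h_t(\lambda)\le\theta\tau$.*

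The next two lemmas are the core of the analysis. One bounds the number of models. The other bounds the path cost of a preference by the losses that the models incur under their own weights.

**Lemma 3.** *Step 1 always terminates, and $|S_T|\le(2^{18}m^4/\sqrt\epsilon)^d\le T^{3d}$.*

**Lemma 4.** *For each $\lambda\in\Lambda_{2\epsilon}$, the rounds can be partitioned into at most $m\ln T$ intervals with the following property. Each interval $J$ has a distribution $\phi_J$ on $S_{\min J}$ with mean $\lambda$, and*
$$W_T(\lambda)\le\sum_J\sum_w\phi_J(w)\sum_{t\in J}w^\top\ell_t(w)+4d\tau+3m\sqrt T\ln T.$$

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $4/\sqrt T\le\epsilon\le1/(4m)$. OMFD creates at most $(2^{18}m^4/\sqrt\epsilon)^{m-1}$ models. For every $\lambda\in\Delta_m$ and every sequence $u_1,\dots,u_T\in\mathcal X$, with path length $P_T=\sum_{t<T}\|u_t-u_{t+1}\|$,*
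$$\sum_{t=1}^T\lambda^\top\big(F_t(x_t(\lambda))-F_t(u_t)\big)\le8m\epsilon T+4m\sqrt T\ln T+\frac\gamma\eta(mD\ln T+P_T)+\frac{\eta G^2T}2.$$

**Remark.** The proof bounds the average loss of the models under $p_t(\cdot|\lambda)$. The same bound therefore holds in expectation if a user is served by one sampled model in each round.

**Corollary 1.** *Under Assumptions 1 and 2, for all $k\ge1$ and $T\ge2$, a deterministic $k$-model learner achieves $R_{\rm F}(T)\le r$ and $R_{\rm HV}(T)\le mr$, where*
$$r=C\big(m^9\,Tk^{-2/(m-1)}+m\sqrt T\ln T\big)+G\sqrt{2\gamma DmT\ln T}$$
*and $C$ is an absolute constant. Moreover, for every $u\in\mathcal X$ there is a preference $\lambda$ with $L(\lambda)\le\sum_tF_t(u)+r\mathbf 1$.*

The dynamic rate $V_T^{1/3}T^{2/3}$ of Anonymous (2022) also extends from one point of the front to the whole front, at the same additional cost.

**Assumption 3 (Temporal variability).** The learner knows a number $V_T>0$ such that $\sum_{t<T}\sup_{x}|f_t^i(x)-f_{t+1}^i(x)|\le V_T$ for every $i$.

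**Corollary 2.** *Under Assumptions 1–3, a deterministic $k$-model learner achieves*
$$\sup_{\lambda\in\Delta_m}\sum_{t=1}^T\Big(\lambda^\top F_t(x_t(\lambda))-\min_{u\in\mathcal X}\lambda^\top F_t(u)\Big)\le r,\qquad r=O\big(Tk^{-2/(m-1)}+\sqrt T\ln T+V_T^{1/3}T^{2/3}\big),$$
*where the constant depends on $m,G,D,\gamma$. Moreover, for every sequence $u_1,\dots,u_T\in\mathcal X$ there is a preference $\lambda$ with $L(\lambda)\le\sum_tF_t(u_t)+r\mathbf 1$.*

## 5 LOWER BOUNDS

In this section, $\mathcal X$ is a Euclidean unit ball, and all losses are affine, 1-Lipschitz and $[0,1]$-valued. Thus Assumptions 1 and 2 hold with $\psi=\frac12\|\cdot\|_2^2$, $D=\gamma=2$ and $G=1$. We write $c_m$ and $C_m$ for positive constants that depend only on $m$.

### 5.1 ARBITRARY LEARNERS

**Theorem 2.** *Let the dimension of $\mathcal X$ be sufficiently large in terms of $T,k,m$, and let $R$ be either $R_{\rm F}$ or $R_{\rm HV}$. For every possibly randomized $k$-model learner, some loss sequence gives*
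$$\mathbb E\,R(T)\ge c_m\big(Tk^{-2/(m-1)}+\sqrt T\big).$$
*The first term is already forced in dimension $m$ by one constant loss that the learner knows in advance.*

**Remark.** For fixed $m$, the minimax value of both regrets on these balls is therefore $\Theta(Tk^{-2/(m-1)})$ whenever $k\le(\sqrt T/\ln T)^{(m-1)/2}$. For larger $k$, the bounds differ by at most a factor $O(\ln T)$.

### 5.2 LEARNERS WITH FIXED WEIGHTS

A **fixed-weight learner** chooses $w_1,\dots,w_k\in\Delta_m$ before play, possibly at random. It keeps model $j$ in the linear span of the gradients of $w_j^\top F_s$ that this model has received. Its mixing rule is arbitrary. This class includes gradient descent from the origin on any grid of weights, with any step sizes and momentum.

**Theorem 3.** *Let $\mathcal X$ have dimension $m+1$, and let $R$ be either $R_{\rm F}$ or $R_{\rm HV}$. For every fixed-weight learner, some constant loss sequence gives $\mathbb E\,R(T)\ge c_mTk^{-1/(m-1)}$.*

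**Remark.** This exponent is exact for $R_{\rm F}$. A uniform grid has mesh $O(k^{-1/(m-1)})$, and serving each preference with its nearest model gives $R_{\rm F}=O(Tk^{-1/(m-1)}+\sqrt T)$ by (1).

## 6 CONCLUSIONS

We have determined the cost of learning a whole convex Pareto front against an adversary, for a fixed number of objectives and up to one logarithm on the $\sqrt T$ term. The result gives MO-OCO a hypervolume theory. It also shows that choosing weights from the data gives a quadratic saving in models over any grid fixed in advance. Our numerical constants are large and have not been optimized. It remains open whether the logarithm can be removed and what the best dependence on $m$ is.

## REFERENCES

* A. Abdelkader and D. Mount. Economical Delone sets for approximating convex bodies. *SWAT*, 2018.
* Anonymous. Multi-objective online learning. Submission to *ICLR*, 2022.
* R. Arya, S. Arya, G. da Fonseca and D. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 2022.
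* O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
* E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.
* N. Dimitriadis, P. Frossard and F. Fleuret. Pareto manifold learning. *ICML*, 2023.
* R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
* M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
* J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.
* J. Jiang, W. Zhang, S. Zhou, L. Gu, X. Zeng and W. Zhu. Multi-objective online learning. *ICLR*, 2023.
* G. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. *Computational Mathematics and Mathematical Physics*, 1992.
* S. Mannor, V. Perchet and G. Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. *COLT*, 2014.
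* S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
* J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, 2017.
* A. Ramé et al. Rewarded soups. *NeurIPS*, 2023.
* G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.
* R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
* R. Zhang and D. Golovin. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020.
* E. Zitzler and L. Thiele. Multiobjective evolutionary algorithms: a comparative case study and the strength Pareto approach. *IEEE Transactions on Evolutionary Computation*, 1999.

## APPENDIX

## A OMITTED PROOFS

Several proofs *center* a function $h_t$ at a point $\lambda$. This means subtracting a supporting affine function at $\lambda$. The result is a convex function $g\ge0$ with $g(\lambda)=0$ and the same second differences as $h_t$. In particular, $\Gamma_t(\lambda,v)=g(\lambda+v)+g(\lambda-v)$. We also use that $\Gamma_t(\lambda,\theta v)\le\theta\,\Gamma_t(\lambda,v)$ for $0<\theta\le1$, by convexity.

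### A.1 PROOF OF PROPOSITION 1

Let $z(\lambda)=L(\lambda)-V-r\mathbf 1$, and let $\Pi$ be the Euclidean projection onto $\Delta_m$. By Brouwer's theorem, the map $\lambda\mapsto\Pi(\lambda+z(\lambda))$ has a fixed point $\lambda$. At this point, $(\mu-\lambda)^\top z(\lambda)\le0$ for all $\mu\in\Delta_m$. Taking $\mu=e_i$ gives $z^i(\lambda)\le\lambda^\top z(\lambda)\le0$, which is the first claim.

Now let $r=\max\{R_{\rm F}(T),0\}$, and apply the first claim to $V=T\bar F(u)$ for each $u$. Let $Y^*$ be the region of $[0,1]^m$ dominated by $\bar F(\mathcal X)$. The learner dominates the translate of $Y^*\cap[0,1-r/T]^m$ by $(r/T)\mathbf 1$. This set has volume at least $\mathrm{HV}(\bar F(\mathcal X))-mr/T$. ∎

### A.2 PROOF OF LEMMA 1

Splitting a path into two parts does not increase its total cost, and joining two paths adds at most one switch. This proves the first claim.

Put $J=[s+1,t]$, so that $W_J\le W_t-W_s\le W_J+\beta$. If $\lambda\pm v$ have positive coordinates, then
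$$\Gamma_t(\lambda,v)-\Gamma_s(\lambda,v)\ge2W_J(\lambda)-W_J(\lambda+v)-W_J(\lambda-v)-2\beta\ge-2\beta,$$
by concavity of $W_J$. Otherwise both second differences are infinite. ∎

### A.3 PROOF OF LEMMA 2

**(a)** For $v\in H$ with $\|v\|_1\le\epsilon/2$, we have
$$|h_t(\lambda+v)-h_t(\lambda)|\le4T\|v\|_1.\tag{2}$$
Indeed, the path cost and the quadratic term each change by at most $T\|v\|_1$. Since $|v^i|/\lambda^i\le1/2$, the logarithmic term changes by at most $2\tau\sum_i|v^i|/\lambda^i\le2T\|v\|_1$.

By (2), $M_t(\lambda)$ contains every $v\in H$ with $\|v\|_1\le\epsilon/8$, which gives the inner ball. The outer ball follows from $\Gamma_0(\lambda,v)\ge T\|v\|_2^2$. Hence
$$1\ge\nu_t(\lambda)\ge\Big(\frac\epsilon{64m}\Big)^{d/2}\ge\Big(\frac\epsilon4\Big)^d\ge T^{-d/2}.$$
Finally, $\Gamma_0(\lambda,v)<\infty$ forces $|v^i|<\lambda^i$.

**(b)** We first show that $\|\mu-\lambda\|_{t,\lambda}\le\delta<1$ implies
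$$\frac{1-\delta}{1+\delta}M_t(\lambda)\subset M_t(\mu).\tag{3}$$
Write $\mu=\lambda+\delta e$ with $e\in M_t(\lambda)$. Take $v\in M_t(\lambda)$ and $s\le t$, and let $g$ be $h_s$ centered at $\lambda$. We have $\mu\pm(1-\delta)v=\delta(\lambda+e)+(1-\delta)(\lambda\pm v)$ and $g(\mu)\ge0$. Therefore
$$\Gamma_s(\mu,(1-\delta)v)\le2\delta g(\lambda+e)+(1-\delta)\Gamma_s(\lambda,v)\le(1+\delta)\tau.$$
Scaling the displacement by $1/(1+\delta)$ proves (3).

With $\delta=1/5$, (3) gives $\|\lambda-\mu\|_{t,\mu}\le3/10$. Applying (3) with the two points exchanged gives $\frac7{13}M_t(\mu)\subset M_t(\lambda)$.

**(c)** Let $g$ be $h_t$ centered at $\lambda$. Since $\phi$ has mean $\lambda$, the quantity to be bounded equals $\sum_w\phi(w)g(w)$. Each $w$ in the support satisfies $g(w)\le\Gamma_t(\lambda,w-\lambda)\le\theta\tau$. ∎

### A.4 PROOF OF LEMMA 3

Stop the algorithm after any finite number of insertions, say during Step 1 of round $t+1$. It suffices to bound the number of weights present at this moment.

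For a weight $w$ inserted in round $s+1\le t+1$, put $K_w=M_s(w)$. Say that $w$ has level $l\ge0$ if $2^{-l-1}<\nu_s(w)\le2^{-l}$. If $w$ has level $l$ and $w'$ was inserted earlier, the insertion rule gives
$$\|w'-w\|_{K_w}>r_l:=\frac{2^{-(l+1)/(2d)}}{15d}.\tag{4}$$
We attach to each weight the set $A_w=\partial_\tau h_t(w)\subset H$. All these sets come from the same function $h_t$, whatever the insertion times.

**Step 1: the sets $A_w$ lie in one ball.** Let $p\in A_w$. By (2), $\langle p,v\rangle\le3\tau$ for all $v\in H$ with $\|v\|_2\le\epsilon/(2\sqrt m)$. Hence $A_w\subset6\sqrt m\,T\,\mathbb B$.

**Step 2: each $A_w$ is large.** Suppose $\|v\|_{K_w}>1$. Then $\Gamma_{s'}(w,v)>\tau$ for some $s'\le t$, and Lemma 1 gives $\Gamma_t(w,v)>\tau-2\beta\ge\tau/2$.

Let $g$ be $h_t$ centered at $w$. Replacing $v$ by $-v$ if necessary, we have $g(w+v)>\tau/4$. Then
$$\frac{g(w+\sigma v)+\tau}\sigma\ge\frac\tau4\qquad\text{for all }\sigma>0.$$
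For $\sigma\ge1$ this follows from convexity, and for $\sigma\le1$ it follows from $g\ge0$. By (F3), the support function of $\partial_\tau g(w)$ is at least $\tau/4$ at $v$ and nonnegative at $-v$.

The set $A_w$ is a translate of $\partial_\tau g(w)$. By homogeneity, the support function of $A_w-A_w$ is therefore at least $\frac\tau4\|\cdot\|_{K_w}$. Equivalently, $A_w-A_w\supset\frac\tau4K_w^\circ$. By (F2), the centroid $c_w$ of $A_w$ satisfies
$$c_w+\frac\tau{4m}K_w^\circ\subset A_w.\tag{5}$$
Put $E_w=c_w+\frac\tau{8m}K_w^\circ$. If $w$ has level $l$, then $\operatorname{vol}K_w\le2^{-l}\epsilon^{d/2}\operatorname{vol}\mathbb B$, and (F1) gives
$$\operatorname{vol}E_w\ge2^l\Big(\frac{T\sqrt\epsilon}{8m^{3/2}}\Big)^d\operatorname{vol}\mathbb B.\tag{6}$$

**Step 3: the sets $E_w$ of one level have bounded overlap.** Fix $p\in H$. Let $Z$ be the set of level-$l$ weights $w$ with $p\in E_w$, and suppose that $Z$ is nonempty.

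Take $w,w'\in Z$ and $q\in\frac\tau{8m}K_w^\circ$. By (5), $p+q\in A_w$ and $p\in A_{w'}$. Hence
$$h_t(w')\ge h_t(w)+\langle p+q,w'-w\rangle-\tau,\qquad h_t(w)\ge h_t(w')+\langle p,w-w'\rangle-\tau.$$
Adding these gives $\langle q,w'-w\rangle\le2\tau$. Maximizing over $q$ gives $\|w'-w\|_{K_w}\le16m$.

Consider the norm $\max_{w\in Z}\|\cdot\|_{K_w}$. In this norm, $Z$ has diameter at most $32m$ by the triangle inequality, and its points are $r_l$-separated by (4). Comparing volumes of balls gives
$$|Z|\le\Big(1+\frac{64m}{r_l}\Big)^d\le2^{(l+1)/2}(975m^2)^d.\tag{7}$$

**Step 4: counting.** The sets $E_w$ lie in the ball of Step 1. By (6) and (7), the number of level-$l$ weights is at most
$$2^{(l+1)/2}(975m^2)^d\cdot2^{-l}\Big(\frac{48m^2}{\sqrt\epsilon}\Big)^d=2^{(1-l)/2}\Big(\frac{46800\,m^4}{\sqrt\epsilon}\Big)^d.$$
Since $\sum_{l\ge0}2^{(1-l)/2}<5$ and $5\cdot46800<2^{18}$, the first bound follows, and so does termination. Finally, $m^2\le T/256$ and $\epsilon\ge4/\sqrt T$ give $2^{18}m^4/\sqrt\epsilon\le2T^{9/4}\le T^3$. ∎

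### A.5 PROOF OF LEMMA 4

We need two auxiliary lemmas.

**Lemma 5.** *Every $\lambda\in\Lambda_{2\epsilon}$ lies in the convex hull of $\{w\in S_{t+1}:\|w-\lambda\|_{t,\lambda}\le6\rho_t(\lambda)\}$, for each $0\le t<T$.*

*Proof.* Write $\rho=\rho_t(\lambda)\le1/15$, and suppose the claim fails. Then some linear functional $\xi$ on $H$ has norm one with respect to $\|\cdot\|_{t,\lambda}$ and satisfies $\xi(w-\lambda)<0$ on the whole set.

Choose $v\in M_t(\lambda)$ with $\xi(v)=1$, and put $\mu=\lambda+3\rho v$. By Lemma 2(a), $\mu\in\Lambda_\epsilon$. By Lemma 2(b), $M_t(\mu)\subset2M_t(\lambda)$, so $\rho_t(\mu)\le\sqrt2\rho$. Since Step 1 has terminated, some $w\in S_{t+1}$ satisfies
$$\|w-\mu\|_{t,\lambda}\le2\|w-\mu\|_{t,\mu}\le2\sqrt2\,\rho<3\rho.$$
This weight has $\|w-\lambda\|_{t,\lambda}\le6\rho$ and $\xi(w-\lambda)>0$, a contradiction. ∎

**Lemma 6.** *If $K\subset K'$ are origin-symmetric convex bodies in $H$ and $\operatorname{vol}K'\le2\operatorname{vol}K$, then $K'\subset2dK$.*

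*Proof.* The case $d=1$ is immediate. Otherwise take $v\in K'$ with $s=\|v\|_K>0$. Let a hyperplane at distance $a$ from the origin support $K$ at $v/s$, and let $A$ be the area of the parallel central section of $K$.

By the Brunn–Minkowski inequality, the central section is the largest parallel section, so $\operatorname{vol}K\le2aA$. The body $K'$ contains the double cone over this section with apexes $\pm v$, which has volume $2saA/d$. Thus $s\le2d$. ∎

We return to Lemma 4. Give round $t$ the level $l$ for which $2^{-l-1}<\nu_{t-1}(\lambda)\le2^{-l}$. Since $M_t(\lambda)$ shrinks with $t$, the rounds of each level form an interval. By Lemma 2(a), the number of nonempty intervals is at most $1+\frac d2\log_2T\le m\ln T$.

Fix the interval $J=[a,b]$ of level $l$. Lemma 5 gives a distribution $\phi_J$ on $S_a$ with mean $\lambda$, supported where $\|w-\lambda\|_{a-1,\lambda}\le6\rho_{a-1}(\lambda)$. Lemma 6 gives $M_{a-1}(\lambda)\subset2dM_{b-1}(\lambda)$. On the support of $\phi_J$, we therefore have
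$$\|w-\lambda\|_{b-1,\lambda}\le12d\,\rho_{a-1}(\lambda)\le2^{-l/(2d)}.$$

For a function $W$, let $\mathcal G(W)=W(\lambda)-\sum_w\phi_J(w)W(w)$. This is linear in $W$, and nonnegative when $W$ is concave. By Lemma 1,
$$\mathcal G(W_J)\le\mathcal G(W_{a-1}+W_J)\le\mathcal G(W_b)+\beta.$$
A path can be extended by one round without switching, so $0\le W_b-W_{b-1}\le1$. Also, $-h_{b-1}-W_{b-1}$ is concave. Together with Lemma 2(c), these facts give
$$\mathcal G(W_b)\le\mathcal G(W_{b-1})+1\le\mathcal G(-h_{b-1})+1\le2^{-l/(2d)}\tau+1.$$
For $w\in S_a$, the constant path shows that $W_J(w)\le\sum_{t\in J}w^\top\ell_t(w)$. Hence
$$W_J(\lambda)\le\sum_w\phi_J(w)\sum_{t\in J}w^\top\ell_t(w)+2^{-l/(2d)}\tau+\beta+1.$$
By Lemma 1, $W_T(\lambda)\le\sum_J(W_J(\lambda)+\beta)$. The claim now follows from $\sum_{l\ge0}2^{-l/(2d)}\le4d$ and $2\beta+1\le3\sqrt T$. ∎

### A.6 PROOF OF THEOREM 1

Lemma 3 bounds the number of models. Fix $\lambda\in\Delta_m$, omit it from $p_t$ and $q_t$, and let $Z_t=\sum_wp_t(w)e^{-\alpha\lambda^\top\ell_t(w)}$.

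Take a path $(w_t)$ that attains $W_T(\lambda)$. By Lemma 3, $p_1(w_1)\ge T^{-3d}$. For $t\ge2$, the ratio $p_t(w_t)/q_{t-1}(w_{t-1})$ is at least $1-1/T$ if the path stays, and at least $T^{-3m}=e^{-\alpha\beta}$ if it switches.

Multiply the identities $Z_tq_t(w_t)=p_t(w_t)e^{-\alpha\lambda^\top\ell_t(w_t)}$ over $t$. Since $q_T(w_T)\le1$ and $T^{-3d}(1-1/T)^{T-1}\ge e^{-\alpha\beta}$, we obtain
$$\prod_{t=1}^TZ_t\ge e^{-\alpha(W_T(\lambda)+\beta)}.$$
Hoeffding's lemma gives $\ln Z_t\le-\alpha\sum_wp_t(w)\lambda^\top\ell_t(w)+\alpha^2/8$. By convexity of the losses,
$$\lambda^\top L(\lambda)\le\sum_{t,w}p_t(w)\lambda^\top\ell_t(w)\le W_T(\lambda)+\beta+\frac{\alpha T}8\le W_T(\lambda)+m\sqrt T\ln T.\tag{8}$$

Next let $\mu=(1-2m\epsilon)\lambda+2\epsilon\mathbf 1\in\Lambda_{2\epsilon}$. Every $\ell\in[0,1]^m$ satisfies $|(\lambda-\mu)^\top\ell|\le2m\epsilon$. Therefore
$$W_T(\lambda)-\sum_t\lambda^\top F_t(u_t)\le W_T(\mu)-\sum_t\mu^\top F_t(u_t)+4m\tau.\tag{9}$$
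Apply Lemma 4 to $\mu$. Since each $\phi_J$ has mean $\mu$,
$$W_T(\mu)-\sum_t\mu^\top F_t(u_t)\le\sum_J\sum_w\phi_J(w)\sum_{t\in J}w^\top\big(F_t(x_t^w)-F_t(u_t)\big)+4d\tau+3m\sqrt T\ln T.$$
Every model in the support of $\phi_J$ runs throughout $J$. By (1), the triple sum is at most $\frac\gamma\eta(mD\ln T+P_T)+\frac12\eta G^2T$. Combining this with (8) and (9) proves the theorem. ∎

### A.7 PROOF OF COROLLARIES 1 AND 2

Set $\epsilon=\max\{2^{36}m^8k^{-2/d},\,4/\sqrt T\}$. If $\epsilon>1/(4m)$, then $8m\epsilon T>T$, and any single constant model satisfies all the claims. Otherwise OMFD uses at most $k$ models. In both cases,
$$8m\epsilon T\le2^{39}m^9Tk^{-2/d}+32m\sqrt T.$$

For Corollary 1, apply Theorem 1 with $P_T=0$ and $\eta=G^{-1}\sqrt{2\gamma Dm\ln T/T}$. Then apply Proposition 1.

For Corollary 2, we use the blocking argument of Besbes et al. (2015). We may assume $V_T\le T$. Divide the rounds into blocks of length $\delta=\lceil(T/V_T)^{2/3}\rceil$, the last possibly shorter. Given $\lambda$, let the comparator on each block minimize $\lambda^\top F_s$, where $s$ is the first round of the block.

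This sequence has $P_T\le DT/\delta$, and its scalarized loss exceeds $\sum_t\min_u\lambda^\top F_t(u)$ by at most $2\delta V_T$. Choose $\eta=G^{-1}\sqrt{2\gamma D(m\ln T+T/\delta)/T}$, which does not depend on $\lambda$. Theorem 1 then bounds the dynamic regret by
$$8m\epsilon T+4m\sqrt T\ln T+G\sqrt{2\gamma DT(m\ln T+T/\delta)}+2\delta V_T,$$
which has the stated order. The dominance claim is Proposition 1 with $V=\sum_tF_t(u_t)$. ∎

### A.8 PROOF OF THEOREM 2

It suffices to prove the two terms separately. Denote the models of round $t$ by $x_{t,j}$.

**The first term.** Let $F_t(x)=\frac12(\mathbf 1-x)$ on the unit ball of $\mathbb R^m$. In higher dimensions, use the first $m$ coordinates. Let $\theta$ be uniform on the nonnegative part of the unit sphere, and define
$$\sigma(\theta)=\frac1T\sum_t\max\{0,\max_j\langle\theta,x_{t,j}\rangle\}\in[0,1].$$
If $\|x\|_2\le1$ and $\langle\theta,x\rangle\ge1-s$, then $\|\theta-x\|_2^2\le2s$. For fixed $x$, this event has probability at most $C_ms^{d/2}$, where we may take $C_m\ge1$. With $s=(2C_mk)^{-2/d}$, a union bound in each round gives
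$$\mathbb E_\theta[1-\sigma(\theta)]\ge s/2.\tag{10}$$

Every average decision $y(\lambda)=\frac1T\sum_tx_t(\lambda)$ satisfies $\langle\theta,y(\lambda)\rangle\le\sigma(\theta)$. The preference $\theta/\|\theta\|_1$ therefore has regret at least $T(1-\sigma(\theta))/(2\sqrt m)$. With (10), this bounds $R_{\rm F}$.

For $R_{\rm HV}$, note that $L(\lambda)/T=\bar F(y(\lambda))$. The region dominated by the learner is thus contained in the region dominated by $\bar F(\mathcal X)$. It misses every point $\bar F(a\theta)$ with $\sigma(\theta)<a\le1$. In polar coordinates, these points have volume
$$c_m\mathbb E_\theta[1-\sigma(\theta)^m]\ge c_ms/2.$$

**The second term.** Take $T$ mutually orthogonal subspaces of dimension $n_0$. Draw $g_t$ uniformly from the unit sphere of the $t$-th subspace, independently over $t$, and let $F_t(x)=\frac12(1-\langle g_t,x\rangle)\mathbf 1$. The decision $T^{-1/2}\sum_tg_t$ has average loss $\frac12(1-T^{-1/2})\mathbf 1$.

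Let $\zeta=\frac1T\sum_t\max_j|\langle g_t,x_{t,j}\rangle|\in[0,1]$. Since $g_t$ is independent of the models of round $t$, we have $\mathbb E\zeta\le\sqrt{k/n_0}$. Every preference has average loss at least $\frac12(1-\zeta)\mathbf 1$. Hence
$$\frac{R_{\rm F}}T\ge\frac{T^{-1/2}-\zeta}2,\qquad\frac{R_{\rm HV}}T\ge\frac{(1+T^{-1/2})^m-(1+\zeta)^m}{2^m}\ge\frac m{2^m\sqrt T}-\frac{m\zeta}2.$$
For large $n_0$, both expected regrets are at least $c_m\sqrt T$. For each regret, some realization of $(g_t)$ attains this bound. ∎

### A.9 PROOF OF THEOREM 3

Draw $\lambda^*$ uniformly from $\Delta_m$, independently of the learner. A Euclidean ball of radius $2r$ contains $\lambda^*$ with probability at most $C_mr^d$, where $C_m\ge1$. Set $r=(2C_mk)^{-1/d}\le1$. With probability at least $1/2$,
$$\|w_j-\lambda^*\|_2\ge2r\qquad\text{for all }j.\tag{11}$$
Write $x=(y,z)\in\mathbb R^m\times\mathbb R$, and use in every round the loss $F$ with components
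$$f^i(y,z)=\frac12+\frac14\big(\langle e_i-\lambda^*,y\rangle-rz\big).$$
Each gradient has norm at most $\sqrt3/4$, so the values lie in $[0,1]$. The loss is affine and constant in time, so every $L(\lambda)/T$ belongs to $F(\mathcal X)$. Both regrets are therefore always nonnegative.

Model $j$ stays on the line spanned by $(w_j-\lambda^*,-r)$. Under (11), its last coordinate is at most $1/2$, and so is that of every mixture. Since $\lambda^{*\top}F(y,z)=\frac12-\frac{rz}4$, comparison with the decision $(0,1)$ gives $R_{\rm F}\ge rT/8$.

The same identity shows that the learner dominates no point $F(y,z)$ with $z>1/2$. The restriction of $F$ to $H\times\mathbb R$ is an affine bijection onto $\mathbb R^m$ with Jacobian $4^{-m}r\sqrt m$. The image of the cap $\{(y,z)\in\mathcal X:y\in H,\ z>1/2\}$ thus has volume $c_mr$, so $R_{\rm HV}\ge c_mrT$ under (11).

For each regret, averaging over $\lambda^*$ shows that some fixed $\lambda^*$ gives expected regret at least $c_mTk^{-1/d}$. ∎
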